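# A 4/3 Threshold for Efficient Subset-Based Coded Caching with Adversarial Requests, under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Reddy and Karamchandani obtained $\mathcal O(\sqrt T)$ adversarial regret for coded caching policies that select a subset of the $N$ files and serve it by decentralized coded caching. Their algorithm minimizes over exponentially many subsets. We determine how much of this guarantee a policy of the same class can retain in polynomial time. Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every cache size $M$, with an unbounded number $K$ of users whose requests may coincide, no polynomial-time policy of the class comes within a factor smaller than $4/(3+(1-e^{-M})/M)$ of the static oracle, even up to an additive $\mathrm{poly}(N,K)\,T^{1-\epsilon}$. This factor tends to $4/3$. Conversely, we give a polynomial-time policy whose expected rate is at most $4/3$ times the oracle's plus $\frac43K\sqrt{NT}$. For two users with distinct requests and variable $M$, we show under the randomized Exponential Time Hypothesis that the running time or the coefficient of $\sqrt T$ in the ordinary regret must be exponential in $N$.

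## I. Introduction

Caches placed near users relieve a content delivery network at peak hours. When the users share a broadcast link, coded caching [2], [3] increases the saving by making one transmission useful to several of them. For files of unequal popularity, a standard design divides the cache evenly among a subset of the library and broadcasts the other files uncoded. For i.i.d. requests with known popularities, a good subset is found by thresholding [4].

For unknown popularities, the policies in [5], [6] estimate or rank them from past requests. Nayak, Reddy and Karamchandani [1] dropped all statistical assumptions. Their Follow-The-Perturbed-Leader policy has regret $\mathcal O(\sqrt T)$ against the best fixed subset on every request sequence. However, each update minimizes a non-linear function over all feasible subsets, and the coefficient of $\sqrt T$ in their bound grows with the number of these subsets. They also consider a fast linear approximation, and show that it can have linear regret.

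This leaves open whether a fast policy can have small regret. For a single cache it can [7], [8]. For bipartite cache networks, Paria and Sinha [9] obtain efficiency by competing with a constant fraction of the optimal hit count, in the spirit of approximate regret [10]. We know of no earlier computational lower bound, and no efficient constant-factor guarantee, for the problem of [1].

### Novelty and Contributions

All our results concern the policy class and the oracle of [1].

- Assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, efficient policies lose a constant factor for every cache size. The factor exceeds $1.10$ at $M=1$ and tends to $4/3$ as $M$ grows (Theorem 1). The hard instances have many users and repeated requests.
- Two users with distinct requests already rule out efficient no-regret learning when $M$ is part of the input, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the randomized Exponential Time Hypothesis (ETH), the two exponential costs in [1] cannot both be made subexponential (Theorem 2).
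- An efficient policy attains the factor $4/3$ unconditionally. Its guarantee extends to restricted switching (Theorem 3).

The lower bound rests on the observation that the coded rate can express the product of the two sides of a biclique. We combine this with Manurangsi's hardness of bicliques [14]. Ambühl, Mastrolilli and Svensson [15] used bicliques in a related way for scheduling. Our two-user reduction fixes the size of the optimum with a heavy component, as is done for dense subgraphs in [14], [16].

The algorithm runs gradient descent on a Lovász extension, following Hazan and Kale [11]. Threshold rounding is a known way to trade set size against cost [12], and systematic sampling [18] was used for caching in [9]. The new ingredient is a reweighting of the thresholds that loses only $4/3$ on every request pattern simultaneously.

## II. Problem Formulation

A server holds $N$ files of unit size and broadcasts to $K$ users. Each user has a cache of integer size $M$, where $1\le M\le N$. Every slot $t\in[T]$ has two phases.

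1) **Placement phase:** Using past requests, the policy selects a set $S_t$ of stored files from $\mathcal S=\{S\subseteq[N]:|S|\ge M\}$. Each user independently caches a random fraction $M/|S_t|$ of each stored file. We allow $|S|=M$, which is ordinary uncoded caching, as the example in the appendix of [1] does. Our lower bounds also hold if $|S|>M$ is required.

2) **Delivery phase:** Each user requests one file. The request pattern $\mathbf x_t$ lists the number $x_t(i)$ of requests for each file $i$. Every requested unstored file is broadcast once. The other requests are served by the coded delivery of [3].

Write $D(\mathbf x)=\{i:x(i)>0\}$ and $\mathbf x(S)=\sum_{i\in S}x(i)$. By [1, Proposition 1], the rate in the limit of large files is
$$
\ell(S,\mathbf x)=|D(\mathbf x)\setminus S|+g_{|S|}(\mathbf x(S)),\tag{1}
$$
where, for $m\ge M$,
$$
g_m(k)=\Big(\frac mM-1\Big)\Big(1-\Big(1-\frac Mm\Big)^k\Big)=\sum_{j=1}^k\Big(1-\frac Mm\Big)^j.\tag{2}
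$$

For $\alpha\ge1$, the $\alpha$-regret of a randomized policy $\pi$ is
$$
R^\alpha_\pi(T)=\max_{\mathbf x_1,\dots,\mathbf x_T}\Big\{\sum_{t=1}^T\mathbb E\,\ell(S_t,\mathbf x_t)-\alpha\min_{S\in\mathcal S}\sum_{t=1}^T\ell(S,\mathbf x_t)\Big\}.
$$
The case $\alpha=1$ is the regret of [1]. Policies may know $N,K,M$ and $T$.

A policy is **efficient** if its time per slot is polynomial in $N,K,T$. It **attains ratio $\alpha$** if
$$R_\pi^\alpha(T)\le\mathrm{poly}(N,K)\,T^{1-\epsilon}$$
for some constant $\epsilon>0$.

Under restricted switching, the horizon is divided into given periods of lengths $l_1,\dots,l_L$, and $S_t$ must be constant within each period. Unrestricted switching is the case in which all $l_k=1$.

We use two complexity hypotheses besides $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

- **SSEH [13].** For every $\gamma>0$ there is $\delta>0$ for which it is NP-hard to distinguish two cases for a regular weighted graph: some set containing a $\delta$ fraction of the vertices has edge expansion at most $\gamma$, or every such set has edge expansion at least $1-\gamma$.
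- **Randomized ETH [19].** For some $c>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $\mathcal O(2^{cn})$.

Section III describes our policy, Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## III. Our Proposed Algorithm

Adding a file to $S$ reduces the cached fraction of all the other stored files. To remove this interaction, we first fix the size that appears in the coded term.

For $m\in\{M,\dots,N\}$, let $\mathcal Y_m=\{\mathbf y\in[0,1]^N:\sum_iy(i)=m\}$. For $\mathbf y\in\mathcal Y_m$ and $\theta\in[0,1)$, put $S_\theta=\{i:y(i)>\theta\}$. Define the relaxed rate
$$
\hat\ell_m(\mathbf y,\mathbf x)=\int_0^1\Big(|D(\mathbf x)\setminus S_\theta|+g_m(\mathbf x(S_\theta))\Big)\,d\theta.\tag{3}
$$
This function is convex in $\mathbf y$ (Appendix D). At the indicator vector of an $m$-element set $S$, it equals $\ell(S,\mathbf x)$.

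The relaxation underestimates the rate of level sets with more than $m$ files. We therefore give these sets less weight. Let
$$
w(\theta)=\begin{cases}\min\Big\{1,\dfrac{m-M}{|S_\theta|-M}\Big\},&|S_\theta|>M,\\[2mm]0,&|S_\theta|\le M,\end{cases}
\qquad W=\int_0^1w(\theta)\,d\theta .
$$
The procedure $\mathrm{Round}_m(\mathbf y)$ has two branches.

- With probability $\min\{1,4W/3\}$, draw $\theta$ with density $w/W$ and return $S_\theta$.
- Otherwise, necessarily $W<3/4$. Let $\tau$ be the least number with $\int_0^\tau(1-w)\,d\theta=1/4$, and put
$$
z(i)=\frac1{3/4-W}\int_\tau^1(1-w(\theta))\,\mathbb 1\{i\in S_\theta\}\,d\theta.
$$
Return a random set of exactly $M$ files that contains each file $i$ with probability at least $z(i)$.

**Proposition 1.** *The procedure is well defined and takes $\mathcal O(N^2)$ arithmetic operations. Its output $S$ belongs to $\mathcal S$, and for every request pattern $\mathbf x$,*
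$$\mathbb E\,\ell(S,\mathbf x)\le\tfrac43\,\hat\ell_m(\mathbf y,\mathbf x).$$

The policy learns $\mathbf y$ by gradient descent for each $m$, and learns $m$ by exponential weights.

> **Algorithm 1**
>
> **Input:** $N,K,M,l_1,\dots,l_L$. Set $\Lambda=\sum_kl_k^2$ and $\eta=\sqrt{N/\Lambda}/(2K)$.
>
> For $m=M,\dots,N$, set $\mathbf y_m=(m/N,\dots,m/N)$ and $C_m=0$.
>
> In each period:
> 1. **Placement:** Draw $m$ with probability proportional to $e^{-4\eta C_m}$, and store $\mathrm{Round}_m(\mathbf y_m)$.
> 2. **Delivery:** Serve the requests of the period as in Section II.
> 3. **Update:** For every $m$, let $f_m=\sum_t\hat\ell_m(\cdot,\mathbf x_t)$, summed over the period. Add $f_m(\mathbf y_m)$ to $C_m$. Replace $\mathbf y_m$ by the Euclidean projection of $\mathbf y_m-\eta\nabla f_m(\mathbf y_m)$ onto $\mathcal Y_m$, using the subgradient in (9).

## IV. Main Results

### 1) Lower Bounds

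These bounds allow the policy to switch in every slot. Define
$$
\alpha_M=\frac4{3+(1-e^{-M})/M}.
$$
For example, $\alpha_1\approx1.101$ and $\alpha_{10}\approx1.290$.

**Theorem 1.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $M\ge1$ and $1\le\alpha<\alpha_M$. No efficient policy attains ratio $\alpha$ for cache size $M$ and all $N,K$.*

The proof uses many users who request the same file. The next theorem needs neither many users nor repeated requests.

**Theorem 2.** *Let $K=2$, let $N$ and $M$ be part of the input, and suppose that the two users always request different files.*

*(i) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient policy attains ratio $1$.*

*(ii) Assume the randomized ETH. For all $a\ge0$ and $\epsilon\in(0,1]$ there is $c>0$ such that no policy has both time $\mathcal O(2^{cN}T^a)$ per slot and regret $\mathcal O(2^{cN}T^{1-\epsilon})$.*

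**Remark 1.** The obstruction is computational. Exponential weights over all of $\mathcal S$ has regret $\mathcal O(K\sqrt{NT})$ [22], at the price of exponential time.

**Remark 2.** Better delivery does not avoid Theorem 2. Put $p=M/|S|$. For two distinct requests, (1) equals $2$, $2-p$ or $(1-p)+(1-p)^2$ when zero, one or two of the requested files are stored. Number the users so that a request for a stored file, if there is one, comes first. These values then equal the standard converse $H(F_1|Z_1)+H(F_2|F_1,Z_1,Z_2)$, where $F_k$ and $Z_k$ are the requested file and the cache of user $k$.

### 2) Unrestricted and Restricted Switching

**Theorem 3.** *For all $N,K,M$ and all period lengths, Algorithm 1 satisfies*
$$
R^{4/3}(T)\le\frac43K\sqrt{N\sum_{k=1}^Ll_k^2}.
$$
*In particular, $R^{4/3}(T)\le\frac43K\sqrt{NT}$ under unrestricted switching. Given the request patterns, the algorithm uses $\mathcal O(N^2\log(2NK))$ arithmetic operations per slot.*

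**Corollary 1.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Under unrestricted switching, the smallest ratio that an efficient policy attains for all $N,K,M$ is exactly $4/3$. For fixed $M$, the infimum of the attainable ratios lies in $[\alpha_M,4/3]$, an interval of length at most $4/(9M)$.*

This follows from Theorems 1 and 3, since $0\le 4/3-\alpha_M\le4/(9M)$.

**Remark 3.** The linear approximation of [1] does not give a ratio bounded independently of $M$. Its minimizer can be worse than the oracle by a factor approaching $M$ (Appendix E).

## V. Conclusions and Future Work

Under SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the price of polynomial time in the model of [1] is a factor of exactly $4/3$. We have not determined the best ratio for a fixed $M$ or a fixed $K$.

Two changes to the model also deserve study. The delivery scheme of [20] exploits repeated requests, and replaces $\mathbf x(S)$ in (1) by $|D(\mathbf x)\cap S|$. The proofs of Theorems 2 and 3 carry over to it, but that of Theorem 1 does not. Our lower bounds also do not cover policies that leave the subset class, for instance by using the non-uniform placements of [23].

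## Appendix

### A. Proof of Proposition 1

*The second branch is well defined.* Suppose that $W<3/4$. Then $\int_0^1(1-w)>1/4$, so $\tau$ exists, $\tau<1$, and
$$\int_\tau^1(1-w)\,d\theta=\tfrac34-W.$$
Hence $0\le z(i)\le1$. We claim that $\sum_iz(i)\le M$.

Put $h(\theta)=|S_\theta|-M$ and $r=m-M\ge0$. The function $h$ is non-increasing and $\int_0^1h=r$. The claim is equivalent to
$$
\int_\tau^1(1-w)\,h\,d\theta\le0.\tag{4}
$$
This is immediate if $h(\tau)\le0$. Otherwise $h>0$ on $[0,\tau]$, where we then have $1-w=\max\{0,1-r/h\}$. The inequality $(h-2r)^2\ge0$ gives $h\ge4r(1-w)$ on this interval. Therefore
$$\int_0^\tau h\,d\theta\ge4r\cdot\tfrac14=r,\qquad\text{and so}\qquad\int_\tau^1h\,d\theta\le0.$$
Since $w$ vanishes wherever $h\le0$, we have $wh\ge0$ everywhere. This proves (4).

Increase the $z(i)$, keeping them at most $1$, until they sum to $M$. Partition $[0,M)$ into consecutive half-open intervals of these lengths. Draw $U$ uniformly from $[0,1)$, and select the files whose intervals contain one of $U,U+1,\dots,U+M-1$ [18]. Exactly $M$ files are selected, each with probability equal to the length of its interval.

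There are at most $N+1$ distinct level sets. All the integrals are thus finite sums, computable in $\mathcal O(N^2)$ operations. The first branch returns only sets with more than $M$ files, so the output is always feasible.

*The rate.* The sum in (2) shows that $g_j(k)$ is non-decreasing in $j$. The closed form shows that
$$\frac{g_j(k)}{j-M}=\frac{1-(1-M/j)^k}{M}$$
is non-increasing for $j>M$. Consequently, whenever $|S_\theta|>M$,
$$
w(\theta)\,g_{|S_\theta|}(k)\le g_m(k).\tag{5}
$$
This includes the case $m=M$, in which $w=0$.

Write $D=D(\mathbf x)$. The first branch selects $\theta$ with unconditional density at most $\frac43w$. By (5), its contribution to the expected rate is at most
$$
\frac43\int_0^1\Big(w(\theta)\,|D\setminus S_\theta|+g_m(\mathbf x(S_\theta))\Big)d\theta.
$$
When $W<3/4$, the second branch has probability $\frac43(\frac34-W)$. Since $g_M=0$, its contribution is at most
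$$
\frac43\Big(\frac34-W\Big)\sum_{i\in D}(1-z(i))=\frac43\int_\tau^1(1-w(\theta))\,|D\setminus S_\theta|\,d\theta,
$$
where $z$ denotes the values before they were increased. The two contributions sum to at most $\frac43\hat\ell_m(\mathbf y,\mathbf x)$. ∎

### B. Proof of Theorem 1

We use three lemmas. The first is the standard conversion of an online policy into an offline algorithm. For a distribution $\mathcal D$ on request patterns, let $\bar\ell(S)=\mathbb E_{\mathbf x\sim\mathcal D}\,\ell(S,\mathbf x)$.

**Lemma 1.** *Run $\pi$ on $T$ independent samples from $\mathcal D$, and let $\hat S$ be its stored set in a uniformly random slot. Then*
$$\mathbb E\,\bar\ell(\hat S)\le\alpha\min_{S\in\mathcal S}\bar\ell(S)+R_\pi^\alpha(T)/T.$$

*Proof.* Since $S_t$ is independent of $\mathbf x_t$, the policy's expected total rate is $T\,\mathbb E\,\bar\ell(\hat S)$. The oracle's expected total rate is at most $T\min_S\bar\ell(S)$. Average the regret inequality over the samples. ∎

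Our distributions are generated by random choices with rational probabilities. They can be sampled from fair bits in polynomial time with exponentially small error, which does not affect the arguments below.

**Lemma 2** (Manurangsi [14, Lemma 9]). *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a bipartite graph with $n$ vertices on each side.*

- *Yes: it contains a complete bipartite subgraph with $(\frac12-\delta)n$ vertices on each side.*
- *No: it contains none with $\delta n$ vertices on each side.*

*The instance.* Put $\kappa=1-(1-e^{-M})/M\in(0,1)$, so that $1/\alpha_M=1-\kappa/4$. Fix an integer $q$ and a rational $\omega$ by
$$
q\ge\frac{13}{1-\alpha/\alpha_M},\qquad\omega=\frac{\lfloor q\kappa\rfloor}{q}.
$$
Take a graph from Lemma 2 with $\delta=1/q$.

Give each left vertex a *block* of $b=2Mq^3$ files, and let $N_0=nb$. Add one *idle* file, so that $N=N_0+1$. Also give each left vertex $q^2$ groups of $qN_0$ users each, so that $K=nq^3N_0$. Both $N$ and $K$ are polynomial in $n$.

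The distribution $\mathcal D$ produces two kinds of slots.

- **Sweep**, with probability $1/(1+\omega M)$. Every block file is requested by exactly one user. The remaining users request the idle file.
- **Probe**, otherwise. Draw a uniformly random right vertex $v$. If a left vertex $u$ is adjacent to $v$, all its groups request the idle file. If not, each of its groups independently draws a uniform file from the block of $u$, and all users of that group request it.

Normalize the expected rate as
$$
c(S)=\frac{1+\omega M}{N_0}\,\bar\ell(S)=\frac{\ell(S,\text{sweep})}{N_0}+\omega\,\frac{M\,\mathbb E\,\ell(S,\text{probe})}{N_0}.
$$
For $S\in\mathcal S$, let $A(S)$ be the set of left vertices whose blocks have at least $b/q$ files in $S$. Let $B(S)$ be the set of right vertices adjacent to every vertex of $A(S)$. Put $d(S)=|A(S)||B(S)|/n^2$.

**Lemma 3.** *(a) If $A\times B$ is a complete bipartite subgraph and $A\neq\emptyset$, then some $S\in\mathcal S$ satisfies*
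$$c(S)\le1-\kappa|A||B|/n^2+2/q.$$
*(b) Every $S\in\mathcal S$ satisfies $c(S)\ge1-\kappa\,d(S)-6/q$.*

*Proof.* Define
$$G(m,k)=\int_0^ke^{-Mt/m}dt=\frac mM\big(1-e^{-Mk/m}\big),\qquad G(0,k)=0.$$
This function is non-decreasing in both arguments, and $G(m,m)=(1-\kappa)m$. Applying $1-M/m\le e^{-M/m}$ to the closed form in (2) and to the sum in (2) gives, respectively,
$$
G(m,k)-1\le g_m(k)\le G(m,k).\tag{6}
$$
We also use $1/N_0\le M/N_0\le1/q$.

(a) Let $S$ be the union of the blocks of $A$, so that $|S|\ge b>M$. Put $\sigma=|A|/n$ and $\beta=|B|/n$.

In a sweep, $\mathbf x(S)=|S|=\sigma N_0$. By (6), the rate is at most $N_0(1-\kappa\sigma)+1$.

In a probe, the number of distinct requested files is at most $nq^2+1\le N_0/(Mq)$. If $v\in B$, no stored file is requested and the coded rate is zero. Otherwise the coded rate is at most $\sigma N_0/M$. Since $\omega\le\kappa$,
$$
c(S)\le1-\kappa\sigma+\frac1q+\omega\Big(\frac1q+\sigma(1-\beta)\Big)\le1-\kappa\sigma\beta+\frac2q.
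$$

(b) Let $S$ contain $s_0=\sigma N_0$ block files, and put $\beta=|B(S)|/n$. Then $\sigma\le|A(S)|/n+1/q$.

In a sweep, both $|S|$ and $\mathbf x(S)$ are at least $s_0$. Hence
$$
\frac{\ell(S,\text{sweep})}{N_0}\ge\frac{N_0-s_0+G(s_0,s_0)-1}{N_0}\ge1-\kappa\sigma-\frac1q.\tag{7}
$$

Now consider a probe with $v\notin B(S)$. Some $u\in A(S)$ is not adjacent to $v$. The probability that all groups of $u$ miss $S$ is at most $(1-1/q)^{q^2}\le1/q$. If one of them requests a file in $S$, then $\mathbf x(S)\ge qN_0\ge qs_0$, and
$$
\frac{M\,\ell(S,\mathbf x)}{N_0}\ge\frac{M\,(G(s_0,qs_0)-1)}{N_0}=\sigma(1-e^{-Mq})-\frac M{N_0}\ge\sigma-\frac2q.
$$
Rates are non-negative, so
$$
\frac{M\,\mathbb E\,\ell(S,\text{probe})}{N_0}\ge(1-\beta)\Big(1-\frac1q\Big)\max\Big\{0,\sigma-\frac2q\Big\}\ge(1-\beta)\sigma-\frac3q.\tag{8}
$$
Combining (7), (8) and $\kappa-1/q\le\omega\le1$ gives
$$c(S)\ge1-\kappa\sigma\beta-\frac5q\ge1-\kappa\,d(S)-\frac6q.\qquad∎$$

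*Completing the proof.* Suppose that an efficient policy attains ratio $\alpha$. Choose $T=\mathrm{poly}(n)$ with $R^\alpha_\pi(T)/T\le1/q$. Compute $\hat S$ as in Lemma 1, and accept the graph if $d(\hat S)>1/q$. This takes polynomial time.

Acceptance exhibits a complete bipartite subgraph with more than $n/q$ vertices on each side. A No instance is therefore never accepted.

On a Yes instance, Lemma 3(a) gives
$$\min_Sc(S)\le1-\kappa\Big(\frac12-\frac1q\Big)^2+\frac2q\le\frac1{\alpha_M}+\frac3q.$$
Since $\alpha\le4/3$ and $(1+\omega M)/N_0\le1$, Lemma 1 yields $\mathbb E\,c(\hat S)\le\alpha/\alpha_M+5/q$. By Lemma 3(b),
$$
\mathbb E\,d(\hat S)\ge\kappa\,\mathbb E\,d(\hat S)\ge1-\frac\alpha{\alpha_M}-\frac{11}q\ge\frac2q.
$$
As $d(\hat S)\le1$, we accept with probability at least $1/q$. Thus $\mathcal O(q)$ repetitions solve the problem of Lemma 2 with bounded error, giving $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

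Lemma 3 remains valid if files that are never requested are added. Theorem 1 therefore also holds under the restriction $N\ge K$.

### C. Proof of Theorem 2

We reduce from deciding whether a graph $H=(V,E)$ with $n$ vertices has a $k$-clique, where $2\le k\le n$. We may take $k$ even, by adding a vertex adjacent to all others and increasing $k$ by one if necessary.

The files are the vertices of $H$, two *anchors*, and three *leaves* for each vertex. Put
$$N=4n+2,\qquad M=k/2+1,\qquad Q=N^4.$$
Assign weights to pairs of files as follows.

- The pair of anchors has weight $3Q$.
- Each edge of $H$ has weight $3$.
- A vertex $v$ and each of its leaves form a pair of weight $Q-\deg v$.

Vertices and anchors then have weighted degree exactly $3Q$, and leaves have weighted degree at most $Q$. The total weight $\Omega$ is at most $3Q(n+1)\le N^5$. The distribution $\mathcal D$ draws a pair with probability proportional to its weight, and the two users request its two files.

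Let $p=M/|S|$. For a requested pair $P$, (1) gives
$$
2-\ell(S,P)=p\,|S\cap P|+p(1-p)\,\mathbb 1\{P\subseteq S\}.
$$
Hence the total saving $\Gamma(S)=\Omega\,(2-\bar\ell(S))$ equals $p$ times the total weighted degree of $S$, plus $p(1-p)$ times the weight of the pairs inside $S$.

Suppose that $S$ contains $j$ leaves. Let $\chi\in\{0,1\}$ indicate whether it contains both anchors, and let $e_H(S)$ count the edges of $H$ inside $S\cap V$. Then
$$
\begin{aligned}
\Gamma(S)&\le p\,(3Q|S|-2Qj)+p(1-p)\big(Qj+3Q\chi+3e_H(S)\big)\\
&\le3QM+3p(1-p)\big(Q\chi+e_H(S)\big),
\end{aligned}
$$
with equality if $j=0$.

Assume that $H$ has a $k$-clique, and let $S^*$ consist of this clique and the anchors. Then $|S^*|=2M$ and
$$\Gamma(S^*)=3QM+\tfrac34\Big(Q+\tbinom k2\Big).$$
Any feasible $S$ falls into one of three cases.

1. If $\chi=0$, then $p(1-p)\,e_H(S)\le|E|/4\le Q/4$.
2. If $\chi=1$ and $|S|\ne2M$, then $|p-\frac12|\ge1/(2N)$. Therefore
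$$p(1-p)\big(Q+e_H(S)\big)\le\frac Q4-\frac Q{4N^2}+\frac{|E|}4\le\frac Q4.$$
3. If $\chi=1$ and $|S|=2M$, then $|S\cap V|\le k$. So $e_H(S)\le\binom k2$, with equality only when $S\cap V$ is a $k$-clique.

Thus $S^*$ is optimal. Moreover, $\bar\ell(S)\ge\bar\ell(S^*)+3/(4N^5)$ unless $S\cap V$ is a $k$-clique.

Choose $T$ with $R^1_\pi(T)/T\le1/(4N^5)$. By Lemma 1 and Markov's inequality, $\hat S\cap V$ is a $k$-clique with probability at least $2/3$. Checking this set gives an algorithm for Clique with one-sided error.

For (i), $T$ and the total running time are polynomial in $n$, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

For (ii), $T=\mathrm{poly}(n)\,2^{cN/\epsilon}$ suffices. The total time is then $\mathrm{poly}(n)\,2^{c(4n+2)(1+(a+1)/\epsilon)}$. By [19], the randomized ETH gives a constant $c_0>0$ such that Clique has no bounded-error algorithm with time $\mathcal O(2^{c_0n})$. Any $c$ with $4c(1+(a+1)/\epsilon)<c_0$ gives a contradiction. ∎

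### D. Proof of Theorem 3

By (2), the increments of $g_m(k)$ in $k$ are non-increasing and lie in $[0,1]$. Hence
$$S\mapsto|D(\mathbf x)\setminus S|+g_m(\mathbf x(S))$$
is submodular, with values in $[0,K]$. Its Lovász extension is (3), which is therefore convex, with a subgradient given by the greedy rule [17].

Explicitly, sort the files by decreasing $y(i)$, and let $P_i$ be the set of files preceding $i$. The subgradient has entries
$$
g_m\big(\mathbf x(P_i)+x(i)\big)-g_m\big(\mathbf x(P_i)\big)-\mathbb 1\{x(i)>0\}.\tag{9}
$$
Entry $i$ has absolute value at most $x(i)$, so the Euclidean norm is at most $K$.

Fix a request sequence. Let $f_{m,k}$, $\mathbf y_{m,k}$ and $\mu_{m,k}$ be the loss function, the iterate and the selection probability of size $m$ in period $k$. All three are determined by the requests. Let $S^*$ be the oracle's set, $m^*=|S^*|$, and $\mathrm{OPT}$ its total rate.

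The initial point for $m^*$ has squared distance $m^*(1-m^*/N)\le N/4$ from the indicator of $S^*$. The subgradient in period $k$ has norm at most $Kl_k$. The bound for projected gradient descent [21] gives
$$
\sum_kf_{m^*,k}(\mathbf y_{m^*,k})\le\mathrm{OPT}+\frac N{8\eta}+\frac{\eta K^2\Lambda}2.\tag{10}
$$

Exponential weights with rate $\lambda$, at most $N$ experts and losses in $[0,Kl_k]$ has regret at most $(\ln N)/\lambda+\lambda K^2\Lambda/8$. This follows from Hoeffding's lemma as in [22, Theorem 2.2]. With $\lambda=4\eta$ and $\ln N\le N/2$, we obtain
$$
\sum_k\sum_m\mu_{m,k}f_{m,k}(\mathbf y_{m,k})\le\sum_kf_{m^*,k}(\mathbf y_{m^*,k})+\frac N{8\eta}+\frac{\eta K^2\Lambda}2.\tag{11}
$$

By Proposition 1, the policy's expected total rate is at most $4/3$ times the left side of (11). Combining (10) and (11) bounds this rate by
$$
\frac43\Big(\mathrm{OPT}+\frac N{4\eta}+\eta K^2\Lambda\Big)=\frac43\,\mathrm{OPT}+\frac43K\sqrt{N\Lambda}.
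$$

For each $m$, a slot requires at most one sort, one projection and $N+1$ evaluations of (2). The projection subtracts a common number from all coordinates and clips them to $[0,1]$, and this number is found by sorting. Each evaluation of (2) takes $\mathcal O(\log 2K)$ operations. This gives the stated operation count, with exponentials and uniform draws counted as operations.

For an implementation on bits, round the iterates within $\mathcal Y_m$, and approximate $\eta$ and the sampling distributions, to accuracy $\xi$. The bound increases by at most $\xi\cdot\mathrm{poly}(N,K,T)$. An inverse-polynomial $\xi$ makes this less than $1$, so the policy is efficient in the sense used by the lower bounds. ∎

### E. Linear Approximation

The approximation in [1] replaces the coded term by $|S|/M-1$. Let $M\ge2$, $K\ge M$ and $N=K+1$, and repeat the following cycle of $2M$ slots. In the first slot, user $i$ requests file $i$. In the other slots, all users request file $N$.

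Storing an additional file from $[K]$ increases the approximate rate per cycle by $2-1=1$. Storing file $N$ changes it by $2-(2M-1)<0$. A minimizer therefore consists of file $N$ and $M-1$ other files, and its true rate per cycle is $K-M+1$.

The set $[K]$ has true rate at most $K/M+2M-2$ per cycle. The ratio of the first quantity to the second tends to $M$ as $K\to\infty$.
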